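\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\bg}{\mathbf g}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Swap}{Swap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Swap Regret of Lifted Gradient Descent, Mirror Descent and\\
Follow-the-Regularized-Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online gradient descent has small regret against every smooth deviation whose
displacement is a gradient field. Soleymani, Farina and Jaillet, who call such
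deviations exact, suggest that general linear endomorphisms might become exact
once the action set is lifted to a higher dimension. We determine what this can
achieve for gradient descent when the action is an affine function of the
lifted state. Already with three actions, gradient descent on every lift has
swap regret at least $T/(\log T)^{1+o(1)}$, even if the dimension, convex set,
inner product and step size are tuned to the horizon $T$. A lift of logarithmic
dimension attains this rate. In particular, no Euclidean lift makes all linear
endomorphisms exact. The obstruction is a joint one, since each single
endomorphism has an approximately exact lift with a polynomial regret rate.
It also depends on the algorithm. For every finite set of loss vectors, we
construct a lift on which mirror descent has swap regret $O(T^{1-c})$, whereas
follow-the-regularized-leader has linear swap regret on every lift.
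\end{abstract}

\section{Introduction}

Online gradient descent (OGD) was designed to compete with fixed actions
\cite{zinkevich}. Swap regret asks for more: a learner on the simplex must
compete with every linear endomorphism applied to its own plays. With a fixed
number of actions, swap regret $O(\sqrt T)$ is achievable by algorithms that
compute a fixed point in each round \cite{blum,gordon}.

Recent work shows that OGD already controls some of these deviations
\cite{ahunbay,semicoarse,cai}. Soleymani, Farina and Jaillet \cite{source}
describe the controlled class through \emph{exactness}: the displacement
$x-\phi(x)$ should be the gradient of a potential. Their conclusion proposes a
way to go further. A deviation that is not exact on the action set could be
the image of an exact deviation on a larger set. If one such lift served all
linear endomorphisms, plain gradient descent on it would have $O(\sqrt T)$ swap
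regret.

In this paper, we study this proposal for lifts whose state is mapped affinely
to the action. An example shows that they have real power. Run $k$ copies of
OGD with widely spaced step sizes and play their average. This is OGD on a
product of simplices. Each copy competes with every linear image of the next
slower copy, so the regrets telescope and the swap regret is about $T/k$.
The horizon has room for nearly $\log T$ copies.

Our main result is that nothing substantially better is possible. For every
fixed number $n\ge3$ of actions, the least swap regret of OGD over all lifts is
\[
  T/(\log T)^{1+o(1)}.
\]
The lower bound makes no assumption on the dimension, diameter or boundary of
the lifted set, or on the step size. It therefore covers all extended
formulations of the simplex and all fixed averages of preconditioned gradient
methods. Its proof makes the three actions exchange roles, while only ever
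altering the losses of an action that is dominated by another.

We then locate the obstruction. Any one linear endomorphism, including one with
complex eigenvalues, is $\eps$-exact on a lift of dimension $O(\log(1/\eps))$
with parameters polynomial in $1/\eps$. Gradient descent cannot combine these
lifts, but mirror descent can. We show that a single fixed regularizer can
simulate switching among them, which gives polynomially sublinear swap regret.
Follow-the-regularized-leader (FTRL) gains nothing from lifting. Thus the three
algorithms of \cite{source} have three different orders of swap regret on the
same problem.

\paragraph{Contributions relative to prior work.}
The circulation lower bound of \cite{source} concerns a fixed geometry, and its
constant depends on the loop used. It cannot give linear regret uniformly over
lifts, as the averaging example shows. We prove a uniform lower bound that is
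tight up to powers of $\log\log T$ (Theorem~\ref{thm:lower}), and we rule out
simultaneous exact lifts (Corollary~\ref{cor:exact}). The other main
contributions are the constructions in Theorems~\ref{thm:single}
and~\ref{thm:mirror}. The latter is an existence result: it needs a finite set
of losses, and its dimension is exponential in $T$. The averaging bound and the
FTRL bound adapt known arguments.

\section{Related Work}

Ahunbay \cite{ahunbay} identified conservative fields as the first-order
deviations controlled by gradient dynamics. Symmetric linear deviations were
studied by Ahunbay and Bichler \cite{semicoarse}, and proximal deviations by
Cai et al.\ \cite{cai}. We use the finite-map formulation of \cite{source}.
Algorithms designed for all linear endomorphisms rely on fixed points
\cite{blum,gordon} or approachability \cite{response}.

Dagan et al.\ \cite{dagan} and Peng and Rubinstein \cite{peng} introduced the
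idea of averaging learners at separated time scales. Our averaging bound uses
their telescoping argument, with dynamic regret \cite{zinkevich} in place of
restarts. Lower bounds of the form $T/\mathrm{polylog}\,T$ are known for
arbitrary learners \cite{dagan,peng,efg}, but they need a dimension that grows
with $T$. Our bound holds with three actions, where the minimax rate is
$\sqrt T$, and it comes from the Euclidean structure of the algorithm. One step
was suggested by the fact that periodic solutions of a sweeping process with
the same input differ by a constant; see \cite{krejci}. We prove the
quantitative statement that we need directly.

The exploitability of FTRL and other mean-based learners is well known
\cite{deng,pareto}. Mirror descent is known to be nearly optimal for external
regret in general geometries \cite{srebro}. Our mirror construction concerns
swap regret and represents entire trajectories. It draws on the view of mirror
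descent as following a leader \cite{mcmahan} and on work functions from
competitive analysis \cite{bls}.

\section{Setting and Notation}

Let $n\ge3$ and let $\Delta_n$ be the probability simplex. Coordinates are
written $x[i]$. A learner plays $x_t\in\Delta_n$ and then observes a loss vector
$g_t$ from a set $\G\subseteq[0,1]^n$. The linear endomorphisms of $\Delta_n$
are the column-stochastic matrices $A$, and
\[
  \Reg(A)=\sum_t\ip{g_t}{x_t-Ax_t}.
\]
We write $\Swap_T(\G)$ for the supremum of $\Reg(A)$ over all such $A$ and all
sequences of at most $T$ losses from $\G$. Let $\G_\nu$ be the set of vectors in
$[0,1]^n$ whose entries are multiples of $2^{-\nu}$.

\begin{definition}[Lift]
A \emph{lift} of $\Delta_n$ is a nonempty closed convex subset $Z$ of a
finite-dimensional inner product space, together with an affine map $P$ such
that $P(Z)\subseteq\Delta_n$. It is \emph{normalized} if the linear part $P_0$
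of $P$ satisfies $\|P_0v\|_1\le\|v\|$ for all $v$.
\end{definition}

An algorithm on the lift keeps a state $z_t\in Z$ and plays $x_t=Pz_t$. The
three updates are
\begin{align}
z_{t+1}&=\argmin_{z\in Z}\ \ip{g_t}{Pz}+\tfrac1{2\eta}\|z-z_t\|^2,\tag{OGD}\\
z_{t+1}&=\argmin_{z\in Z}\ \ip{g_t}{Pz}+D_R(z,z_t),\tag{MD}\\
z_{t}&\in\argmin_{z\in Z}\ \textstyle\sum_{s<t}\ip{g_s}{Pz}+R(z).\tag{FTRL}
\end{align}
Here $D_R(z,z')=R(z)-R(z')-\ip{\nabla R(z')}{z-z'}$, and in the last two updates
the step size is absorbed in the regularizer $R$. All of these data may depend
on $T$.

\begin{definition}[Exactness on a lift]
The matrix $A$ is \emph{$(B,L,\eps)$-exact} on a normalized lift if there are
$\alpha>0$ and a potential $\Psi$, with oscillation at most $B$ and
$L$-Lipschitz gradient on $Z$, such that
\[
 z-\alpha\nabla\Psi(z)\in Z,\qquad
 \|P_0\nabla\Psi(z)-(I-A)Pz\|_1\le\eps\qquad(z\in Z).
\]
\end{definition}

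Theorem~4.1 of \cite{source} states that if $z\mapsto z-\nabla\Psi(z)$ maps $Z$
into itself and $\nabla\Psi$ is $L$-Lipschitz, then OGD with loss vectors $h_t$
satisfies
$\sum_{t\le T}\ip{h_t}{\nabla\Psi(z_t)}\le
(\Psi(z_1)-\Psi(z_{T+1}))/\eta+L\eta\sum_{t\le T}\|h_t\|^2$.
Apply it to $\alpha\Psi$ and $h_t=P_0^*g_t$. For a $(B,L,\eps)$-exact matrix
and any initial state, this gives
\begin{equation}\label{eq:source}
  \Reg(A)\le B/\eta+(L\eta+\eps)T.
\end{equation}
All proofs are in the appendices, in the order of the main text.

\section{Lifted Gradient Descent Has Nearly Linear Swap Regret}\label{sec:ogd}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,T_*>0$ with the following property. Let
$n\ge3$, $T\ge T_*$ and $\nu\ge4\log_2\log_2T$. On every lift of $\Delta_n$,
with every step size and initial state, OGD satisfies
\[
  \Swap_T(\G_\nu)\ge\frac{c_0T}{\log T\,(\log\log T)^6}.
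\]
\end{theorem}

The proof, which also applies in Hilbert space, uses sequences that alternate
two loss vectors in blocks. The block length is halved about $\log_2T$ times.
A lift with small regret must follow the longest blocks and cannot afford to
follow the shortest. We show that this change of behavior requires the squared
displacements of the state over the blocks to sum to $\Omega(T/\log T)$.

Now suppose that two actions are best in alternate blocks. The third is rarely
played as long as it is dominated, so changing its losses has little effect on
the displacements. We can therefore turn it from a copy of the first action
into a copy of the second. Three moves of this kind, one for each action,
interchange the two loss vectors. But the displacements under the original and
interchanged losses have essentially nonpositive correlation. They cannot also
be large and nearly equal.

Let $A_{i\to j}$ be the map that moves all the mass of action $i$ to action $j$.

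\begin{corollary}\label{cor:exact}
Suppose that the six maps $A_{i\to j}$ are $(B,L,\eps)$-exact on one lift of
$\Delta_3$, where $B,L>0$ and $\eps>0$ is sufficiently small. Then
\[
  BL\ge\exp\Big(\Omega\Big(\frac1{\eps\log^6(1/\eps)}\Big)\Big).
\]
In particular, no lift achieves $\eps=0$ with finite $B$ and $L$.
\end{corollary}

Each $A_{i\to j}$ is idempotent, and hence is an orthogonal projection for some
inner product. So each of them is exact in a suitable Euclidean geometry, yet no
number of extra dimensions reconciles the six geometries. Finally, averaging
shows that Theorem~\ref{thm:lower} is nearly sharp.

\begin{proposition}\label{prop:upper}
There is a lift of dimension $O(n\log T)$ on which OGD satisfies
$\Swap_T([0,1]^n)=O(nT\log\log T/\log T)$.
\end{proposition}

\section{Every Single Endomorphism Has an Approximately Exact Lift}
\label{sec:single}

A single matrix is trivially exact on a lift that only plays one of its fixed
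points. The next theorem keeps the whole simplex available.

\begin{theorem}\label{thm:single}
For every $n\ge3$ there is $C$ with the following property. For every
column-stochastic $A$ and $\eps\in(0,1/2]$, there is a normalized lift with
$P(Z)=\Delta_n$, dimension at most $C\log(1/\eps)$ and diameter at most
$\eps^{-C}$, on which $A$ is $(\eps^{-C},2n,\eps)$-exact with a quadratic
potential.
\end{theorem}

By \eqref{eq:source}, OGD on such a lift controls $A$, along with all fixed
actions, at a polynomial rate. The difficulty in the construction is that a
symmetric matrix has no nonreal eigenvalues. We replace each eigendirection of
$A$ by a chain of discs with geometrically decreasing radii. A self-adjoint
tridiagonal map of the chain multiplies the sum of the coordinates by a
prescribed complex number, up to an error at the smallest disc.

\section{Lifted Mirror Descent Attains a Polynomial Rate}\label{sec:mirror}

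We first describe a class of learners that mirror descent can simulate. Call a
vector in $[0,1]^n$ \emph{reduced} if it is nonzero and has a zero entry.
Subtracting a constant from all entries of a loss changes neither the updates
nor the regret, and zero losses have no effect. It therefore suffices to treat
reduced losses.

\begin{definition}[Work-function learner]
A deterministic learner is a \emph{work-function learner} if there are functions
$V_t:\Delta_n\to\mathbb R$, depending only on $g_1,\dots,g_{t-1}$, such that
$x_t$ minimizes $V_t$ and
\begin{equation}\label{eq:work}
  V_{t+1}(x)\le V_t(x)+\ip{g_t}{x}\quad(x\in\Delta_n),
  \qquad\text{with equality at }x=x_{t+1}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:simulate}
Fix a work-function learner, a finite set $\G$ of reduced losses, a horizon $T$
and $\delta\in(0,1)$. There are a lift, an initial state and a $C^\infty$
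strongly convex regularizer for which the plays of MD are within $2\delta$ in
$\ell_1$ of the learner's plays, on every sequence of at most $T$ losses from
$\G$.
\end{proposition}

Condition \eqref{eq:work} is preserved when we take the minimum of two work
functions, and when we lower a work function to its minimum value. These
operations allow a learner to switch among the lifts of
Theorem~\ref{thm:single}.

\begin{theorem}\label{thm:mirror}
For every $n\ge3$ there are $c_n,C_n>0$ with the following property. For every
$T$ and every finite $\G\subseteq[0,1]^n$, there are a lift, an initial state
and a $C^\infty$ strongly convex regularizer for which MD satisfies
$\Swap_T(\G)\le C_nT^{1-c_n}$.
\end{theorem}

The constants do not depend on $\G$. The theorem thus applies to the very
losses on which Theorem~\ref{thm:lower} defeats gradient descent.

\section{Lifted Follow-the-Regularized-Leader Has Linear Swap Regret}
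\label{sec:ftrl}

For FTRL, the extra coordinates can be minimized out, so a lift only changes the
regularizer. The usual argument against mean-based learners \cite{deng} then
gives a uniform bound.

\begin{proposition}\label{prop:ftrl}
Let $T\ge4$. On every lift, and for every regularizer for which the minima are
attained, FTRL satisfies $\Swap_T(\G_3)\ge\lfloor T/2\rfloor/1024$.
\end{proposition}

\section{Conclusion}

Lifting improves the swap regret of gradient descent by a factor
$(\log T)^{1+o(1)}$ and no more. It improves that of mirror descent by a power
of $T$, and it leaves that of FTRL linear.

Besides the gap of $(\log\log T)^7$ in Section~\ref{sec:ogd}, two questions
remain. The first is whether lifted mirror descent can reach $O(\sqrt T)$,
ideally in small dimension and for a continuum of losses. The second concerns
non-affine maps from states to actions. Some restriction on them is necessary,
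since the algorithm of \cite{gordon} can be run with gradient descent on a space
of matrices, using a fixed point as the action and losses that depend on it.
The conic lifts of \cite{farina}, which normalize the state and center the
losses, are a natural intermediate case that our lower bound does not cover.

\begin{thebibliography}{99}\small
\bibitem{source} A. Soleymani, G. Farina, P. Jaillet. Exact-form regret for
gradient descent, mirror descent and follow-the-regularized-leader.
arXiv:2609.09466, 2026.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized
infinitesimal gradient ascent. ICML, 2003.
\bibitem{blum} A. Blum, Y. Mansour. From external to internal regret.
JMLR 8, 2007.
\bibitem{gordon} G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex
games. ICML, 2008.
\bibitem{ahunbay} M. \c{S}. Ahunbay. First-order (coarse) correlated equilibria
in non-concave games. Preprint, 2024.
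\bibitem{semicoarse} M. \c{S}. Ahunbay, M. Bichler. Semicoarse correlated
equilibria and LP-based guarantees for gradient dynamics in normal-form games.
EC, 2025.
\bibitem{cai} Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. Proximal regret
and proximal correlated equilibria. arXiv:2511.01852, 2025.
\bibitem{response} I. Anagnostides, G. Farina, M. Fishelson, H. Luo, J. Schneider.
Swap regret minimization through response-based approachability.
arXiv:2602.06264, 2026.
\bibitem{dagan} Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external
to swap regret 2.0. STOC, 2024.
\bibitem{peng} B. Peng, A. Rubinstein. Fast swap regret minimization and
applications to approximate correlated equilibria. STOC, 2024.
\bibitem{efg} C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang.
A lower bound on swap regret in extensive-form games. arXiv:2406.13116, 2024.
\bibitem{krejci} P. Krej\v{c}\'{\i}. \emph{Hysteresis, Convexity and Dissipation
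in Hyperbolic Equations}. Gakk\=otosho, 1996.
\bibitem{deng} Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret
learners. NeurIPS, 2019.
\bibitem{pareto} E. R. Arunachaleswaran, N. Collina, J. Schneider. Pareto-optimal
algorithms for learning in games. arXiv:2402.09549, 2024.
\bibitem{srebro} N. Srebro, K. Sridharan, A. Tewari. On the universality of
online mirror descent. NeurIPS, 2011.
\bibitem{mcmahan} H. B. McMahan. A survey of algorithms and analysis for adaptive
online learning. JMLR 18, 2017.
\bibitem{bls} A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for
metrical task system. JACM 39, 1992.
\bibitem{farina} G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer,
T. Sandholm. Near-optimal no-regret learning dynamics for general convex games.
NeurIPS, 2022.
\bibitem{dd} N. Dmitriev, E. Dynkin. On characteristic roots of stochastic
matrices. Izv. Akad. Nauk SSSR Ser. Mat. 10, 1946.
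\bibitem{ks} R. B. Kellogg, A. B. Stephens. Complex eigenvalues of a non-negative
matrix with a specified graph. Linear Algebra Appl. 20, 1978.
\bibitem{cbl} N. Cesa-Bianchi, G. Lugosi. \emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.
\end{thebibliography}

\appendix

\section{Preliminaries}

The optimality condition for OGD says that, for every $y\in Z$,
\begin{equation}\label{eq:prox}
 \ip{g_t}{x_{t+1}-Py}\le\tfrac1{2\eta}
 \big(\|z_t-y\|^2-\|z_{t+1}-y\|^2-\|z_{t+1}-z_t\|^2\big).
\end{equation}
In the rest of this appendix, $\eta=1$ and the losses lie in $[0,2]^3$. Taking
$y=z_t$, first in round $t$ alone and then in rounds $t,\dots,t'-1$, gives
\begin{equation}\label{eq:move}
 \|z_{t+1}-z_t\|^2\le\ip{g_t}{x_t-x_{t+1}},\qquad
 \|z_{t'}-z_t\|^2\le4(t'-t).
\end{equation}

Let $I$ be an interval of rounds with constant loss $g$. Write $z_I^-$ and
$z_I^+$ for the states before and after $I$, $x_I^\pm=Pz_I^\pm$, and $q_i$ for
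the squared length of the $i$th step in $I$. Define
\[
 w_I=z_I^+-z_I^-,\qquad \bar z_I=\tfrac12(z_I^++z_I^-),\qquad
 W_I=\sum_{i=1}^{|I|}(i-\tfrac12)q_i.
\]

\begin{lemma}\label{lem:one}
The sequence $q_i$ is nonincreasing, and for every $y\in Z$,
\begin{align}
 |I|\ip{g}{x_I^+-Py}+W_I&\le\ip{w_I}{y-\bar z_I},\label{eq:one}\\
 \|w_I\|^2-2W_I&\le\frac{|I|^2}4\sum_{i<|I|}(q_i-q_{i+1}).\label{eq:defect}
\end{align}
\end{lemma}

\begin{proof}
On $I$ the update iterates one nonexpansive map, so $q_i$ is nonincreasing.
By \eqref{eq:move}, the play after the $i$th step has loss at least
$\ip{g}{x_I^+}+\sum_{j>i}q_j$. Summing \eqref{eq:prox} over $I$ now gives
\eqref{eq:one}, because
$\frac12(\|z_I^--y\|^2-\|z_I^+-y\|^2)=\ip{w_I}{y-\bar z_I}$.
Cauchy--Schwarz and summation by parts give
\[
 \|w_I\|^2-2W_I\le\sum_i(|I|+1-2i)q_i=\sum_{i<|I|}i(|I|-i)(q_i-q_{i+1}),
\]
which implies \eqref{eq:defect}.
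\end{proof}

Consider a second run, marked by primes, with constant loss $g'$ on $I$. Put
\[
 \Theta_I=\tfrac12\big(\|z_I'^--z_I^-\|^2-\|z_I'^+-z_I^+\|^2\big)
 =-\ip{w_I'-w_I}{\bar z_I'-\bar z_I}.
\]
If the runs have the same initial state, the $\Theta_I$ have nonpositive sum
over any partition of an initial segment of rounds into intervals.

\begin{lemma}\label{lem:two}
For either choice of sign,
\[
 |I|\big(\ip{g}{x_I^+-x_I'^\pm}+\ip{g'}{x_I'^+-x_I^\pm}\big)+W_I+W_I'
 \le\pm\ip{w_I}{w_I'}+\Theta_I.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:one} to the first run with
$y=z_I'^\pm=\bar z_I'\pm w_I'/2$ and to the second with
$y=z_I^\pm=\bar z_I\pm w_I/2$, and add.
\end{proof}

\section{Proofs for Section~\ref{sec:ogd}}\label{app:ogd}

\subsection{The loss sequences}

For Theorem~\ref{thm:lower} we may assume $n=3$: give actions $3,\dots,n$ equal
losses and compose $P$ with the map that merges them. Next, double the losses
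and halve the step size, which preserves the trajectories. Rescale the norm so
that $\eta=1$. Every sequence of at most $T$ losses from $2\G_\nu$ now has swap
regret at most
\[
 \Gamma=2\Swap_T(\G_\nu).
\]
Assume that $T$ is large. Let $k$ be the largest integer with
$(k+1)2^{k+10}\le T/20$, and set
\[
 M=2^k,\qquad E=2^{10}M,\qquad T_0=(k+1)E,\qquad \ell=\lceil3\log_2k\rceil.
\]
Then $k=\Theta(\log T)$, $M=\Theta(T/\log T)$ and $\ell+1\le\nu$.

Divide the first $T_0$ rounds into \emph{episodes} of length $E$, labeled
$k,k-1,\dots,0$ in this order. Divide episode $j$ into \emph{blocks} of length
$2^j$. Number all blocks consecutively, and let $m_b$ be the length of block
$b$. A \emph{pattern} is a pair $\bg=(g^1,g^2)$ of vectors in $2\G_\nu$. Its run
starts at $z_1$, with loss $g^1$ on odd blocks and $g^2$ on even blocks. Define
\[
 Q(\bg)=\sum_b\|w_b\|^2,\qquad W(\bg)=\sum_bW_b,\qquad
 \dist(\bg,\bg')=\Big(\sum_b\|w_b-w_b'\|^2\Big)^{1/2}.
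\]
The function $\dist$ satisfies the triangle inequality.

\subsection{The state must move}

\begin{lemma}\label{lem:large}
Let $\bg^0=((1,0,0),(0,1,1))$. If $\Gamma\le2^{-18}M$, then $Q(\bg^0)\ge32M$.
\end{lemma}

\begin{proof}
Let $p(z)=(Pz)[1]$, so the loss is $p$ on odd blocks and $1-p$ on even blocks.
A \emph{cycle} $c$ is an odd block followed by an even block of the same length
$m_c$. Let $z_c^0$ and $z_c^1$ be the states after these two blocks, and put
\[
 a_c=p(z_c^1)-p(z_c^0),\qquad
 \theta_c=\frac1{m_c}\sum_{b\subset c}\|w_b\|^2,\qquad v_c=a_c-2\theta_c.
\]
Fix $y^0,y^1\in Z$, with midpoint $\bar y$, distance $\rho$ and
$a=p(y^1)-p(y^0)$. Consider consecutive cycles that start from a state $z$.
Apply \eqref{eq:one} with $y^0$ on the odd blocks and $y^1$ on the even blocks.
Each right side is at most $\ip{w_b}{\bar y-\bar z_b}+\frac\rho2\|w_b\|$, and the
first of these terms telescopes. Hence
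\begin{equation}\label{eq:track}
 \sum_cm_c(a-a_c)\le\tfrac12\|z-\bar y\|^2+\frac\rho2\sum_b\|w_b\|
 \le\tfrac12\|z-\bar y\|^2+\sum_c\Big(\frac{\rho^2}2+\frac{m_c\theta_c}4\Big).
\end{equation}
In the run of $\bg^0$, let $v^{(j)}$ be the largest value of $v_c$ in episode
$j$, and let $Q_j$ be that episode's contribution to $Q=Q(\bg^0)$. In each
episode, $\sum_cm_c=E/2$. We apply \eqref{eq:track} three times.

\emph{The first episode.} Run the algorithm on the constant loss $(1,0,0)$ for
$\lfloor16\Gamma\rfloor+1$ rounds. Its regret is at most $\Gamma$, so some state
$y^0$ that it plays has $p(y^0)\le1/16$. The constant loss $(0,1,1)$ likewise
gives $y^1$ with $p(y^1)\ge15/16$. By \eqref{eq:move}, both states are within
$8\sqrt\Gamma$ of $z_1$. Episode $k$ has $2^9$ cycles, and
$\|w_b\|\le2\sqrt M$. The first inequality in \eqref{eq:track} shows that the
mean of $a_c$ in this episode is at least
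\[
 \frac78-\frac{\Gamma}{16M}-32\sqrt{\Gamma/M}\ge\frac34.
\]
The mean of $\theta_c$ is $2Q_k/E$, so $v^{(k)}\ge3/4-4Q/E$.

\emph{Consecutive episodes.} Let $j\ge1$ and let $c$ attain $v^{(j)}$. Take
$y^i=z_c^i$, and use all cycles $c'$ after $c$ up to the end of episode $j-1$.
Then $\|z-\bar y\|=\rho/2$ and $\rho^2\le m_c\theta_c\le2m_{c'}\theta_c$.
So \eqref{eq:track} gives
$\sum_{c'}m_{c'}(a_c-a_{c'})\le\sum_{c'}m_{c'}(2\theta_c+\theta_{c'})$, and
therefore
\[
 \sum_{c'}m_{c'}(v^{(j)}-v_{c'})\le3(Q_j+Q_{j-1}).
\]
The terms from episode $j$ are nonnegative. Those from episode $j-1$ sum to at
least $\frac E2(v^{(j)}-v^{(j-1)})$. Summing over $j$ yields
$\frac E2(v^{(k)}-v^{(0)})\le6Q$.

\emph{The last episode.} Consider a separate run from $z_1$ that alternates the
two losses in every round, for $\lfloor T/2\rfloor$ cycles $c'$. Let $d_{c'}$ be
the decrease of $p$ in the first round of $c'$. In this cycle the learner loses
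$1+d_{c'}$ and every action loses $1$, so $\sum d_{c'}\le\Gamma$. Since
$p\in[0,1]$, it follows that $\sum a_{c'}\le\Gamma+1$. Also
$\theta_{c'}\le d_{c'}+a_{c'}$ by \eqref{eq:move}.

Now let $c$ attain $v^{(0)}$ in the run of $\bg^0$, and apply \eqref{eq:track} to
the separate run with $y^i=z_c^i$. We have $\rho^2\le\theta_c$ and
$\|z_1-\bar y\|^2\le4T_0$. Thus
\[
 \lfloor T/2\rfloor\,v^{(0)}\le\lfloor T/2\rfloor(a_c-\rho^2/2)
 \le2T_0+2\Gamma+2,
\]
which gives $v^{(0)}\le1/4$ for large $T$.

Together, the three estimates give $\frac E2(\frac12-4Q/E)\le6Q$, that is,
$Q\ge E/32=32M$.
\end{proof}

\subsection{Interchanged losses give different displacements}

For $\bg=(g^1,g^2)$, write $\bg^*=(g^2,g^1)$.

\begin{lemma}\label{lem:far}
Every pattern satisfies $Q(\bg)+2W(\bg)\le\dist(\bg,\bg^*)^2+8M$.
\end{lemma}

\begin{proof}
Let primes refer to $\bg^*$, and let $g_b,g_b'$ be the losses on block $b$. Put
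$f_b=\ip{g_b}{x_b^+}+\ip{g_b'}{x_b'^+}$ and $f_0=\ip{g^1+g^2}{x_1}$, so that
$f_b\in[0,4]$. The two runs exchange their losses after each block.
Lemma~\ref{lem:two} with the minus sign therefore reads
\[
 m_b(f_b-f_{b-1})+W_b+W_b'\le-\ip{w_b}{w_b'}+\Theta_b.
\]
The lengths $m_b$ are nonincreasing, so summation by parts gives
$\sum_bm_b(f_b-f_{b-1})\ge-Mf_0\ge-4M$. Hence
$-\sum_b\ip{w_b}{w_b'}\ge W(\bg)-4M$. Substitute this in
$\dist(\bg,\bg^*)^2\ge Q(\bg)-2\sum_b\ip{w_b}{w_b'}$.
\end{proof}

\subsection{A rarely played action has little effect}

\begin{lemma}\label{lem:near}
For patterns $\bg,\bg'$, put $\eps_t=|\ip{g_t-g_t'}{x_{t+1}-x_{t+1}'}|$. For
every power of two $N\ge2$,
\[
 \dist(\bg,\bg')^2\le\frac{30\ell}N\big(W(\bg)+W(\bg')\big)
 +18\ell N\sum_{t\le T_0}\eps_t+48\cdot2^{-\ell}T_0.
\]
\end{lemma}

\begin{proof}
Let $I$ be a subinterval of a block, with last round $t(I)$.
Lemma~\ref{lem:two} with the plus sign gives
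\begin{equation}\label{eq:piece}
 \|w_I-w_I'\|^2\le(\|w_I\|^2-2W_I)+(\|w_I'\|^2-2W_I')
 +2|I|\eps_{t(I)}+2\Theta_I.
\end{equation}

\emph{The partition.} Number the positions in a block $b$ from $1$ to $m=m_b$.
Make each position up to $N$ a \emph{window} of its own. For $N\le2^r<m$, split
$(2^r,2^{r+1}]$ into $N$ equal windows. In each window, mark a round that
minimizes $\eps_t$. Cut the block after each marked round and after each round
that follows the last mark. Call the resulting intervals \emph{pieces}.

Window lengths are nondecreasing. A piece $I$ that ends at the mark of a window
$J$ therefore has $|I|\le2|J|$, so
$|I|\eps_{t(I)}\le2\sum_{t\in J}\eps_t$. The other pieces are single rounds.
Thus $\sum_I|I|\eps_{t(I)}\le3\sum_t\eps_t$.

If $|I|\ge2$ and $I$ ends in $(2^r,2^{r+1}]$, then $|I|\le2^{r+1}/N$ and all
positions in $I$ exceed $2^{r-1}$. Hence $|I|\le4i/N$ for each position $i\in I$.
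Index the squared step lengths by position in the block, and set $q_{m+1}=0$.
By \eqref{eq:defect},
\[
 \sum_{I\subseteq b}(\|w_I\|^2-2W_I)
 \le\frac4{N^2}\sum_{i=1}^mi^2(q_i-q_{i+1})=\frac{8W_b}{N^2}.
\]
The same holds for the second run. Summing \eqref{eq:piece} over all pieces of
all blocks gives
\begin{equation}\label{eq:pieces}
 \sum_I\|w_I-w_I'\|^2\le\frac8{N^2}\big(W(\bg)+W(\bg')\big)+6\sum_t\eps_t.
\end{equation}

\emph{Reassembling a block.} We split its pieces into three groups. Those ending
at a position at most $2^{-\ell}m$ form an initial segment. By \eqref{eq:move},
the two displacements over this segment differ by at most $16\cdot2^{-\ell}m$
in squared norm.

At most $m/(2N)$ rounds follow the last mark, all at positions $i>m/2$. For
these, $q_i\le2W_b/i^2\le8W_b/m^2$ by monotonicity. The two displacements over
these rounds thus differ by at most $4(W_b+W_b')/N^2$ in squared norm.

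The remaining pieces end at marks in $(2^{-\ell}m,m]$. This range consists of
$\ell$ dyadic ranges with at most $N$ marks each. By Cauchy--Schwarz,
\[
 \|w_b-w_b'\|^2\le3\Big(16\cdot2^{-\ell}m+\frac{4(W_b+W_b')}{N^2}
 +\ell N\sum_{I\subseteq b}\|w_I-w_I'\|^2\Big).
\]
Sum over $b$, and use \eqref{eq:pieces} and $12/N^2\le6\ell/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $\Gamma\le2^{-18}M$, since otherwise the theorem holds. The
\emph{type} of action $i$ in a pattern is $(g^1[i],g^2[i])$. Let
$\mathsf a=(1,0)$ and $\mathsf b=(0,1)$. Arrange the six nonconstant assignments
of these types in the cyclic order
\[
 \mathsf{abb},\quad\mathsf{aab},\quad\mathsf{bab},\quad
 \mathsf{baa},\quad\mathsf{bba},\quad\mathsf{aba}.
\]
The first is $\bg^0$. In each transition one action changes from a type $\tau$
to the other type $\tau'$, and the remaining two actions have different types.
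Subdivide the transition by giving the changing action the types
\[
 \tau+\gamma(1,1),\qquad \gamma=0,\,2^{-\ell},\,2^{1-\ell},\dots,1,
\]
followed by the types $\tau'+\gamma(1,1)$ with the same offsets in reverse
order. This produces a closed cycle of $2H$ patterns, where $H=3(2\ell+3)$.
The pattern $H$ steps after any $\bg$ is $\bg^*$.

If the changing action $i$ has offset $\gamma$, one fixed other action beats it
by exactly $\gamma$ in every round. Swapping to that action shows
$\gamma\sum_{t\le T_0}x_t[i]\le\Gamma$, so
$\gamma\sum_{t\le T_0}x_{t+1}[i]\le\Gamma+1$. Adjacent patterns differ only in
coordinate $i$. The difference has size $2^{-\ell}$ if one offset is zero, and
otherwise its size is the smaller of the two offsets. In both cases,
\begin{equation}\label{eq:errors}
 \sum_{t\le T_0}\eps_t\le2\Gamma+2+2^{-\ell}T_0.
\end{equation}

Let $Y$ be the maximum of $Q+2W$ on the cycle, attained at $\bg$. Choose a power
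of two $N\in[60\ell H^2,120\ell H^2]$. Apply Lemma~\ref{lem:far} at $\bg$, and
then the triangle inequality along the $H$ steps to $\bg^*$. Bounding each step
by Lemma~\ref{lem:near} and \eqref{eq:errors}, we get
\begin{align*}
 Y&\le8M+H^2\Big(\frac{30\ell}NY+18\ell N(2\Gamma+2+2^{-\ell}T_0)
 +48\cdot2^{-\ell}T_0\Big)\\
 &\le8M+\frac Y2+O(\ell^6)\,(\Gamma+1+2^{-\ell}T_0).
\end{align*}
Lemma~\ref{lem:large} gives $Y\ge32M$, so
$\Gamma+1+2^{-\ell}T_0=\Omega(M/\ell^6)$. Finally,
$1+2^{-\ell}T_0=O(M/k^2)=o(M/\ell^6)$. Hence $\Gamma=\Omega(M/\ell^6)$, which is
the stated bound.\qed

\subsection{Proofs of Corollary~\ref{cor:exact} and Proposition~\ref{prop:upper}}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
On any sequence, $\max_A\Reg(A)=\sum_i\max_j\Reg(A_{i\to j})$, where
$A_{i\to i}=I$. Take $T=\lceil\max\{BL,1\}/\eps^2\rceil$ and
$\eta=\sqrt{B/(LT)}$. By \eqref{eq:source}, the swap regret is at most
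$3(2\sqrt{BLT}+\eps T)\le9\eps T$. Theorem~\ref{thm:lower} gives
$\log T\,(\log\log T)^6\ge c_0/(9\eps)$. Therefore
$\log T=\Omega(\eps^{-1}\log^{-6}(1/\eps))$, and the bound on $BL$ follows.
A lift with error zero would satisfy this bound for every small $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Take $Z=\Delta_n^k$, let $P$ average the factors, and use the squared norm
$\sum_{j=1}^k\|y^j\|_2^2/(k\eta_j)$ with $\eta_j=k^{-j}$. With $\eta=1$, factor
$j$ performs ordinary OGD with step size $\eta_j$. For any $u_t\in\Delta_n$,
nonexpansiveness of the projection gives
\[
 \ip{g_t}{y_t^j-u_t}\le
 \frac{\|y_t^j-u_t\|_2^2-\|y_{t+1}^j-u_t\|_2^2}{2\eta_j}+\frac{n\eta_j}2.
\]
The simplex has diameter $\sqrt2$, so the sum over $t$ is at most
$(1+\sqrt2\sum_t\|u_{t+1}-u_t\|_2)/\eta_j+n\eta_jT/2$. For $j<k$, choose
$u_t=Ay_t^{j+1}$, whose steps have length at most $n\eta_{j+1}$. Then
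\[
 \sum_t\ip{g_t}{y_t^j-Ay_t^{j+1}}\le k^k+2nT/k.
\]
Add these inequalities to $\sum_t\ip{g_t}{y_t^k-Ay_t^1}\le T$ and divide by $k$.
This gives $\Reg(A)\le k^k+(2n+1)T/k$. Take the largest $k$ with $k^{k+1}\le T$.
\end{proof}

\section{Proof for Section~\ref{sec:single}}

Implicit constants in this appendix and the next depend only on $n$. We use the
theorem of Dmitriev and Dynkin \cite{dd} (see also \cite{ks}): for $n\ge3$,
every eigenvalue $\lambda$ of an $n\times n$ stochastic matrix satisfies
$\re\lambda+|\operatorname{Im}\lambda|\tan(\pi/n)\le1$. Consequently,
\begin{equation}\label{eq:sector}
 \re(1-\lambda)\ge\sin(\pi/n)\,|1-\lambda|\ge\tfrac2n|1-\lambda|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
\emph{Separating the eigenvalues.} Let $U$ be the average of the cyclic shift
and the matrix with all entries $1/n$. It has distinct eigenvalues. Put
$A_s=(1-s)A+sU$. The discriminant of the characteristic polynomial of $A_s$ is a
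polynomial in $s$ of degree at most $n(n-1)$. Its value at $s=1$ is nonzero and
depends only on $n$. By Lagrange interpolation at equally spaced nodes, it has
modulus at least $\eps^{O(1)}$ at some $s\in[\eps/8,\eps/4]$. Fix this $s$.

The eigenvalues of $A_s$ lie in the unit disc, so they are
$\eps^{O(1)}$-separated. The spectral projectors
$\prod_{j\ne i}(A_s-\lambda_jI)/(\lambda_i-\lambda_j)$ thus have norm at most
$\eps^{-O(1)}$. Let $x^\circ$ be the stationary distribution, and let
$\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues other than $1$. We can choose
eigenvectors $\xi_i\in\mathbb C^n$ of norm at most $\eps^{-O(1)}$ so that every
$x\in\Delta_n$ equals $x^\circ+\sum_ia_i\xi_i$ with $|a_i|\le1$. The entries of
each $\xi_i$ sum to zero. All entries of $A_s$ are at least $\eps/(16n)$.

\emph{A chain for one eigenvalue.} Set $r=(1-4/n^2)^{1/4}$ and $\mu=(1-r)/2$.
For $\lambda=\lambda_i$, define
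\[
 \tau=\frac{|1-\lambda|^2}{n\re(1-\lambda)},\qquad
 \zeta=1-\frac{1-\lambda}{n\tau}.
\]
If $\varphi=\arg(1-\lambda)$, then $\zeta=1-e^{\mathrm i\varphi}\cos\varphi$.
So \eqref{eq:sector} gives $0<\tau\le1$ and $|\zeta|=|\sin\varphi|\le r^2$.
Put $\beta_0=\zeta$ and $\beta_j=\zeta-\mu\bar\beta_{j-1}$. By induction,
$|\beta_j|\le r^2/(1-\mu)\le1$.

For an integer $k$ chosen below, give $\mathbb C^{k+1}$ the real inner product
$\re\sum_{j=0}^k\mu^jy_j\bar y_j'$, and define
\[
 (Jy)_j=\beta_{j-1}y_{j-1}+\mu\bar\beta_jy_{j+1},
\]
omitting terms that are out of range. The map $J$ is self-adjoint, because
$\mu^{j+1}J_{j+1,j}=\overline{\mu^jJ_{j,j+1}}$. It preserves the polydisc
$\{|y_j|\le r^j\text{ for all }j\}$, because
\[
 \frac{r^2}{1-\mu}(r^{j-1}+\mu r^{j+1})\le r^j\,\frac{r+\mu}{1-\mu}=r^j.
\]
Its powers are therefore bounded, and so $\|J\|\le1$. Its column sums give
$\sum_j(Jy)_j=\zeta\sum_jy_j-\beta_ky_k$. Thus $F=(1-\tau)I+\tau J$ is a
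self-adjoint contraction that preserves the polydisc, and
\begin{equation}\label{eq:chain}
 \sum_j(Fy)_j=\Big(1-\frac{1-\lambda}n\Big)\sum_jy_j-\tau\beta_ky_k.
\end{equation}

\emph{The lift.} Take the orthogonal sum of the $n-1$ chains, and let $F$ act on
each as above. Define
\[
 Py=x^\circ+\re\sum_{i,j}y_{ij}\xi_i,\qquad
 Z=\{y:|y_{ij}|\le r^j\text{ for all }i,j,\ \ Py\in\Delta_n\}.
\]
Using only the coordinates $y_{i0}$ shows that $P(Z)=\Delta_n$. For $y\in Z$ and
$x=Py$, equation \eqref{eq:chain} gives
\[
 PFy=(1-\tfrac1n)x+\tfrac1nA_sx+v,
\]
where the entries of $v$ sum to zero and $\|v\|_1\le\eps^{-O(1)}r^k$. Choose
$k=O(\log(1/\eps))$ so that $\|v\|_1\le\eps/(16n^2)$. Every entry of
$\frac1nA_sx$ is at least this large. Hence $PFy\in\Delta_n$ and
$F(Z)\subseteq Z$.

Since $\mu^{-k}=\eps^{-O(1)}$, multiplying the norm by a factor $\eps^{-O(1)}$
normalizes the lift and leaves its diameter at most $\eps^{-O(1)}$. Take
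$\Psi(y)=\frac n2\ip{y}{y-Fy}$ and $\alpha=1/n$. Then
$y-\alpha\nabla\Psi(y)=Fy\in Z$, and $\nabla\Psi$ is $2n$-Lipschitz. As
$0\in Z$, the oscillation of $\Psi$ is at most $\eps^{-O(1)}$. Finally,
$P_0\nabla\Psi(y)=x-A_sx-nv$, which is within $2s+n\|v\|_1\le\eps$ of $x-Ax$ in
$\ell_1$.
\end{proof}

\section{Proofs for Section~\ref{sec:mirror}}

\begin{proof}[Proof of Proposition~\ref{prop:simulate}]
Let $\mathcal H$ be the finite set of loss histories of length at most $T$.
Write $x_h$ and $V_h$ for the learner's play and work function after history
$h$. Let $\tilde g$ be $g$ minus its mean entry. For
$0<\eta_1<\dots<\eta_{T+1}<1/(nT)$ and $h=(g_1,\dots,g_t)$, put
\[
 y_h=\tfrac1n\mathbf 1-\sum_{s\le t}\eta_s\tilde g_s\in\Delta_n.
\]
Distinct reduced losses have distinct nonzero vectors $\tilde g$. So for
$h\ne f$, the equation $y_h=y_f$ confines $(\eta_s)$ to a proper subspace.
Choose $(\eta_s)$ outside these finitely many subspaces.

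Let $Z$ be the simplex in $\mathbb R^{\mathcal H}$, with vertices $e_h$, and set
\[
 Pe_h=(1-\delta)x_h+\delta y_h,\qquad
 D(f,h)=(1-\delta)\big(V_h(x_f)-V_h(x_h)\big)
 +\delta\frac{\|y_f-y_h\|_2^2}{2\eta_{|h|+1}}.
\]
Then $D(h,h)=0$, and $D(f,h)>0$ for $f\ne h$. If $h'$ extends $h$ by the loss
$g$, we claim that
\begin{equation}\label{eq:three}
 D(f,h)-D(f,h')-D(h',h)\ge\ip{g}{Pe_{h'}-Pe_f}\qquad(f\in\mathcal H).
\end{equation}
On the left, the coefficient of $1-\delta$ is
$[V_h(x_f)-V_{h'}(x_f)]+[V_{h'}(x_{h'})-V_h(x_{h'})]$. By \eqref{eq:work}, this
is at least $\ip{g}{x_{h'}-x_f}$. Since the $\eta_s$ increase, the coefficient
of $\delta$ is at least
$\ip{y_{h'}-y_h}{y_f-y_{h'}}/\eta_{|h|+1}=\ip{g}{y_{h'}-y_f}$. This proves
\eqref{eq:three}.

It remains to realize $D$ as a Bregman divergence, by convex interpolation.
Choose $0<\sigma<\min_{f\ne h}D(f,h)$. Define $d_h[f]=D(f,h)-\sigma$ for
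$f\ne h$, and $d_h[h]=0$. The convex function $\max_h\ip{-d_h}{\cdot}$ equals
$\ip{-d_h}{\cdot}$ in a neighborhood of $e_h$. Convolve it with an even smooth
density whose support is small enough to preserve this property, and add
$\frac\sigma2\|\cdot\|_2^2$. The result $R$ is $C^\infty$ and strongly convex,
and $D_R(e_f,e_h)=D(f,h)$.

The left side of \eqref{eq:three} now equals
$\ip{\nabla R(e_{h'})-\nabla R(e_h)}{e_f-e_{h'}}$. So \eqref{eq:three} is the
optimality condition for MD to move from $e_h$ to $e_{h'}$ under the loss $g$.
Started at the vertex of the empty history, MD therefore plays $Pe_h$ after
every history $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mirror}]
We construct a work-function learner for reduced losses with swap regret
$O(T^{1-c_n})$. Proposition~\ref{prop:simulate} with $\delta=1/T$ then adds only
$O(1)$ to the regret. Divide time into phases of length
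$H=\lceil\sqrt T\rceil$, the last possibly shorter. Each phase is assigned a
column-stochastic matrix $A$, determined by earlier phases.

\emph{One phase.} Number the rounds of the phase from $1$. Run OGD with step size
$\eps$ on the lift of Theorem~\ref{thm:single} for $A$, with states $z_t$. Put
\[
 S_t=\sum_{s<t}g_s,\qquad S_t^*=\min_iS_t[i],\qquad
 b_t=\sum_{s<t}\Big(\ip{g_s}{Pz_{s+1}}+\frac{\|z_{s+1}-z_s\|^2}{2\eps}\Big).
\]
By \eqref{eq:prox},
\begin{equation}\label{eq:value}
 b_{t+1}+\frac{\|z-z_{t+1}\|^2}{2\eps}
 \le b_t+\frac{\|z-z_t\|^2}{2\eps}+\ip{g_t}{Pz}\qquad(z\in Z),
\end{equation}
with equality at $z=z_{t+1}$. Define
\[
 U_t(x)=(1-\eps)\min\Big\{b_t+\frac{\|z-z_t\|^2}{2\eps}:
 z\in Z,\ x\in(1-\eps)Pz+\eps\Delta_n\Big\},
\]
which is finite because $P(Z)=\Delta_n$. Let
$u_{t+1}=(1-\eps)Pz_{t+1}+\eps e_i$, where $g_t[i]=0$. This point minimizes
$U_{t+1}$, with value $(1-\eps)b_{t+1}$. Since $g_t\ge0$, \eqref{eq:value} gives
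$U_{t+1}\le U_t+\ip{g_t}{\cdot}$. Using $z=z_{t+1}$ in the definition of
$U_t(u_{t+1})$ shows that equality holds at $u_{t+1}$.

Set $V_t=\min\{U_t,\ip{S_t}{\cdot}\}$, so that $V_1\equiv0$. For $t\ge2$, play
$u_t$ if $(1-\eps)b_t\le S_t^*$, and otherwise play a vertex that minimizes
$\ip{S_t}{\cdot}$. The play minimizes $V_t$. The inequality in \eqref{eq:work}
holds for both functions in the minimum, and hence for $V_t$. Equality holds at
$x_{t+1}$ for the function whose minimizer is played. That function equals
$V_{t+1}$ there and dominates $V_t$ at time $t$, so equality holds for $V$ too.

Use $x_{H+1}$ as the first play of the next phase, and replace $V_{H+1}$ by the
constant $V_{H+1}(x_{H+1})$. This preserves \eqref{eq:work}. Add this constant to
the work functions of the next phase. With an arbitrary very first play, we
obtain a work-function learner on the whole horizon.

\emph{Regret in a phase.} Let
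$\Lambda=\operatorname{diam}(Z)^2/(2\eps)\le\eps^{-O(1)}$. Summing
\eqref{eq:value} at a preimage of the best vertex gives $b_t\le S_t^*+\Lambda$.
Let $t_0$ be the last round of the phase with $S_t^*<\Lambda/\eps$. After $t_0$
the learner plays $u_t$, which is within $2\eps$ of $Pz_t$ in $\ell_1$. By
\eqref{eq:source}, its regret against $A$ on these rounds is at most
$\eps^{-O(1)}+O(\eps H)$.

Up to round $t_0$, we bound regret by loss. The first round costs at most $1$.
In the other rounds, vertex $i$ is chosen by the second rule only when
$S_t[i]<\Lambda/\eps$. These choices cost at most $n(\Lambda/\eps+1)$ in total.
Since $\|z_{t+1}-z_t\|\le\eps$, we have
$\ip{g_t}{u_t}\le\ip{g_t}{Pz_{t+1}}+2\eps$. The plays $u_t$ therefore cost at
most $b_{t_0+1}+2\eps H\le\Lambda/\eps+1+\Lambda+2\eps H$. Altogether, the
regret of the phase against its own matrix is at most $\eps^{-K}+K\eps H$, for
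some $K=K(n)\ge1$.

\emph{Choosing the matrices.} Run exponential weights over the $n^n$
column-stochastic matrices with entries in $\{0,1\}$, with one update per phase.
The reward of a matrix is the learner's regret against it in that phase, which
lies in $[-H,H]$. Let $A$ be the mean of the current distribution. For any
rewards in an interval of length $2H$, exponential weights with $n^n$ experts
and $m$ updates has regret at most $2H\sqrt{(m/2)n\ln n}$
\cite[Theorem~2.2]{cbl}. Here $m=\lceil T/H\rceil$, and regret is affine in $A$.
The swap regret is thus at most
\[
 m(\eps^{-K}+K\eps H)+O(H\sqrt m)=O\big(\sqrt T\eps^{-K}+\eps T+T^{3/4}\big).
\]
Taking $\eps=\min\{1/2,T^{-1/(2K+2)}\}$ proves the theorem with
$c_n=1/(2K+2)$.
\end{proof}

\section{Proof for Section~\ref{sec:ftrl}}

\begin{proof}[Proof of Proposition~\ref{prop:ftrl}]
Merge actions as in Appendix~\ref{app:ogd}, so that $n=3$. Let
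$m=\lfloor T/2\rfloor$ and $\Gamma=\Swap_T(\G_3)$, and suppose that
$\Gamma<m/1024$. Under the constant loss $(1,0,1)$, one of the first
$\lfloor32\Gamma\rfloor+1$ states, say $y$, has $(Py)[2]\ge31/32$. Comparing it
with $z_1$ in the FTRL objective gives $R(y)\le\min_ZR+32\Gamma$.

Now use $m$ rounds of $(0,\frac18,1)$ followed by $m$ rounds of
$(1,\frac12,0)$. After $s$ rounds of the second part, the cumulative loss is
$S=(s,m/8+s/2,m)$. For $m/2\le s<m$, action $2$ leads by at least $m/8$.
Comparison with $y$ shows that the next play $x$ satisfies
\[
 \frac m8(1-x[2])\le\ip Sx-S[2]\le\frac m{32}+32\Gamma\le\frac m{16}.
\]
So $x[2]\ge1/2$, and the regret against $A_{2\to3}$ in the second part is at
least $\lfloor m/2\rfloor/4\ge m/12$. In the first part, comparison with action
$1$ gives $\sum_tx_t[2]\le8\Gamma$, so the regret against $A_{2\to3}$ there is at
least $-7\Gamma$. Hence $8\Gamma\ge m/12$, a contradiction.
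\end{proof}

\end{document}
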